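# Greedy Modularity Substructures Give SGOOD Linear Weisfeiler–Leman Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph-level models split a graph into substructures and pass messages between them. SGOOD, a model for out-of-distribution detection, obtains its substructures by greedy modularity maximization, and its expressivity guarantee places it strictly above the 1&2-WL test. We determine how far up the Weisfeiler–Leman (WL) hierarchy it reaches. We construct pairs of connected, unattributed graphs with at most $n$ nodes and maximum degree 3 that $\Omega(n)$-WL cannot distinguish. Under every tie-breaking rule, the greedy algorithm finds a constant number of substructures in the first graph and $\Omega(n)$ in the second. The WL dimension needed to match the unmodified model is therefore $\Theta(n)$, and the degree bound is sharp. We also show that $t$ tied steps account for $\Theta(t)$ dimensions in the worst case, that without ties SGOOD has exactly the power of 1&2-WL, and that SGOOD is incomparable with $k$-WL for every $k\ge3$.

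## 1 Introduction

Message-passing graph neural networks (GNNs) are a standard way to represent molecules and social networks, but they cannot distinguish more graphs than the 1&2-WL test [17]. This matters for out-of-distribution (OOD) detection, because an unfamiliar graph cannot be flagged if it has the same representation as a familiar one.

Ding et al. [6] address this with SGOOD. It partitions the input with the Clauset–Newman–Moore (CNM) algorithm [5] and runs a second GNN on the resulting super graph. Their main theoretical result [6, Proposition 3.2] is that SGOOD is strictly more expressive than 1&2-WL. Later work gives general conditions under which pooling exceeds that test [12]. It also shows that ring fragments separate some pairs beyond 3-WL, and that suitably chosen fragmentation schemes can exceed any given level [16].

These results leave open whether some fixed level of the hierarchy bounds SGOOD with the detector it actually uses. There is also a difficulty specific to greedy detectors. CNM has to break ties, so it may partition two copies of the same graph differently. A meaningful separation must hold however the ties are broken in either graph.

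In this paper we prove such a separation, at the largest possible order of magnitude. Our contributions are as follows.

- **Linear dimension.** SGOOD separates connected graphs of maximum degree 3 that $\Omega(n)$-WL cannot distinguish, under all tie-breaking rules. Their super graphs have $O(1)$ and $\Omega(n)$ nodes, respectively (Theorem 3.2).
- **The role of ties.** If a run of CNM has at most $t$ tied steps, then $(2t+2)$-WL bounds SGOOD. This is exact for $t=0$ and tight up to a constant factor in general (Theorem 4.1 and Corollary 4.2).
- **Incomparability.** SGOOD does not subsume 3-WL, so it is incomparable with every level $k\ge3$ (Proposition 4.3).

## 2 Preliminaries

Graphs are finite, simple and undirected. A graph is *unattributed* if all its nodes carry the same feature.

**Greedy Modularity.** Let $M$ be twice the number of edges. For disjoint node sets $C,D$, let $\operatorname{vol}(C)$ be the sum of the degrees in $C$, and let $m(C,D)$ count the edges between $C$ and $D$. Merging two clusters changes modularity by $2/M$ times their *gain*
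$$\Delta(C,D)=m(C,D)-\frac{\operatorname{vol}(C)\operatorname{vol}(D)}{M}.$$
A *run* of CNM starts from singletons and repeatedly merges a pair of maximum gain, as long as that gain is positive. Gains add under merging, so further merges could not improve modularity. A step is *tied* if more than one pair attains the maximum. Clusters are always connected.

We call $\operatorname{vol}(C)\operatorname{vol}(D)$ the *cost* of a pair. The pair is *single* if $m(C,D)=1$ and *multiple* if $m(C,D)\ge2$. Three immediate facts are used throughout.

- A run does not stop while some adjacent pair has cost below $M$.
- If some multiple pair has cost below $M$, the next merge joins a multiple pair.
- A single pair can be merged only if its cost is minimum among single pairs.

**SGOOD.** A message-passing GNN computes node representations, which are pooled over each final cluster of a run. The *super graph* has the clusters as nodes, with self-loops and with an edge between adjacent clusters. A second message-passing GNN and a readout on this graph give the output. The output thus depends only on the 1-WL class of the super graph, with each super node labelled by the multiset of 1-WL colours of its members.

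For positive results we keep the hypotheses of [6]: there are enough layers, and aggregation, pooling and readout are injective. The output then determines the multiset of super node labels. Hence it determines both the number of clusters and the 1-WL colour histogram of the input. The latter fact is [6, Lemma 3.3]; see also [1].

**Definition 2.1.** SGOOD *separates* $G$ and $H$ if its outputs differ for every run on $G$ and every run on $H$.

In particular, isomorphic graphs are never separated.

**The WL Hierarchy.** We index the hierarchy as in [6], so that 1-WL and 2-WL both have the power of colour refinement. For $k\ge2$, $k$-WL fails to distinguish $G$ and $H$ exactly when Duplicator wins the following *bijective $k$-pebble game* [3, 9, 10]. In each round, Spoiler lifts one of $k$ pebble pairs, Duplicator chooses a bijection $f:V(G)\to V(H)$, and Spoiler places the pair on some $(x,f(x))$. Duplicator wins if she can play forever so that the pebbled pairs always form a partial isomorphism.

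## 3 The Separating Construction

**Overview.** We make CNM solve the parity problem of Cai, Fürer and Immerman (CFI) [3]. First we show how to turn a weighted graph, called a blueprint, into a graph of maximum degree 3 that every run contracts back to the blueprint. We then design a blueprint in which ties assign arbitrary values to the free variables of a linear system, and double edges propagate these values. A contradiction appears exactly when the system is unsolvable. Whether it appears decides which of two large clusters takes a long path, and this in turn decides whether linearly many small clusters survive.

### 3.1 Realizing Weighted Graphs in Degree Three

**Definition 3.1 (Blueprint).** A *blueprint* is a connected graph $\Gamma$ with positive integer node weights $w$, of total $W$, such that:

- $\deg(u)\le2w(u)$ and $w(u)\le10^{-5}W$ for every node $u$;
- every edge has an end of weight at most 20.

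It comes with a *layout*: an orientation of the edges and, at each node, a partition of the incident edges into consecutively numbered *bundles* of size one or two.

**The Frame.** Replace each node $u$ of $\Gamma$ by a *block* $K_u$. The block has a *spine* $s_1,\dots,s_\ell$ with $\ell=10^4w(u)$, in which $s_i$ and $s_j$ are adjacent when $1\le|i-j|\le2$. For the $i$-th bundle at $u$, the block also has a *fork* adjacent to $s_{2i-1}$ and $s_{2i}$.

Replace each edge of $\Gamma$ by a *wire*: a path with 30 inner nodes joining the forks of the two bundles that contain the edge. The resulting *frame* has maximum degree at most 5.

**The Graph $T(\Gamma)$.** Replace each frame node by a hexagon with corners $1,\dots,6$ in cyclic order. Assign corners to frame edges as follows.

- A spine node $s_i$ uses corners $1,2,3,4$ for $s_{i-2},s_{i-1},s_{i+1},s_{i+2}$ and corner 5 for its fork, whenever these exist.
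- An inner node of a wire uses corners 1 and 4, in the order given by the orientation.
- The $i$-th fork uses corners 1 and 4 for $s_{2i-1}$ and $s_{2i}$. It uses corner 2 if it has one wire, and corners 2 and 6, in either order, if it has two.

For each frame edge, add a triangle and join two of its nodes to the two assigned corners, one to each. For each unused corner, add a triangle and join one of its nodes to that corner. These triangles have volume 8 and 7, respectively, and each hexagon has volume 18. The unattributed graph $T(\Gamma)$ so obtained is connected and has maximum degree 3.

We put $\lambda=480000$. This will be, to within one percent, the volume that realizes one unit of weight.

### 3.2 The Parity Blueprint

**The Base Graph.** By [2], there is $\iota>0$ such that, for every large even $N$, some cubic graph $Q=(V,E)$ on $N$ vertices has at least $\iota|X|$ edges leaving each set $X$ with $|X|\le N/2$. Fix $0<\varepsilon<\min(\iota/12,1/4)$.

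For every $P\subseteq V$ with $|P|\le\varepsilon N$, the graph $Q-P$ has a component $L(P)$ with more than $N/2$ vertices. Otherwise some union $X$ of components would satisfy $N/4\le|X|\le N/2$, giving $\iota N/4\le3|P|$. Note that $L(P')\subseteq L(P)$ whenever $P\subseteq P'$ and $|P'|\le\varepsilon N$.

Fix a spanning tree of $Q$ and a tree edge $e_*$. Call the non-tree edges *chords*, and write $E(v)$ for the edges at $v$. For $b\in\mathbb F_2^V$, consider the system
$$\sum_{e\in E(v)}x_e=b_v\qquad(v\in V).\tag{1}$$
If $\sum_vb_v=1$, adding all equations shows that there is no solution. If $\sum_vb_v=0$, every assignment to the chords extends to a solution, by solving along the tree from its leaves.

**The Blueprint $\Gamma_b$.** Let $q=40\lambda-5$. There are $q+2$ pairwise non-adjacent *hubs* $A,B,D_1,\dots,D_q$. All other nodes are called *light*. They are the following.

1. For each $e\in E$, two *literals* $e^0,e^1$ of weight 3, both adjacent to $B$.
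2. For each $v\in V$ and each $\alpha\in\mathbb F_2^{E(v)}$ with coordinate sum $b_v$, an *equation node* $(v,\alpha)$ of weight 6. It is adjacent to the three literals $e^{\alpha_e}$.
3. For each chord $e$, the inner nodes of a *choice path*
$$e^0-z_e^0-y_e^0-c_e-y_e^1-z_e^1-e^1.$$
The nodes $c_e,y_e^0,y_e^1$ have weight 2. The nodes $z_e^0,z_e^1$ have weight 3 and are adjacent to $B$.
4. A path $o_1-\dots-o_N-\tau-\tau'$ with weights $6,\dots,6,5,2$, all of whose nodes are adjacent to $A$. In addition, $o_1$ is adjacent to $e_*^0$ and $e_*^1$, and $o_2,\dots,o_N$ are adjacent to $B$.
5. For each $i\le N$, a *flag* of weight 20, adjacent only to $o_i$.
6. For each $i\le q$, a *connector* of weight 2, adjacent to $A$ and $D_i$.

The literals and equation nodes induce a CFI graph [3].

Let $\omega$ be 100 times the total light weight, so that $\omega=\Theta(N)$. Give $B$ weight $4\omega$ and every other hub weight $\omega$. Then $W=40\lambda\omega+\omega/100$. Each light node has degree at most twice its weight, so $\Gamma_b$ has at most $\omega/50$ edges. Both conditions of Definition 3.1 follow.

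**The Layout.** The *class* of a node is its name with the superscript or the vector $\alpha$ erased. No edge lies within a class, and each node has at most two neighbours in any class. Fix a linear order on the classes and orient every edge upwards. A bundle at $u$ consists of all edges from $u$ to one class, and bundles are numbered in class order.

It remains to order the wires at each two-wire fork. For the fork of a literal that leads to the equation nodes of $v$, fix an order that depends on $b$ only through $b_v$. For every other fork, fix an order independent of $b$. Write $T_b=T(\Gamma_b)$.

### 3.3 Theoretical Analysis

**Theorem 3.2.** *There are constants $\gamma>0$ and $p$ such that, for every sufficiently large $n$, there exist connected unattributed graphs $G_n,H_n$ of maximum degree 3, with at most $n$ nodes each, satisfying:*

1. *$k$-WL does not distinguish $G_n$ and $H_n$ for any $k\le\gamma n$;*
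2. *every run of CNM on $G_n$ ends with exactly $p$ clusters;*
3. *every run of CNM on $H_n$ ends with at least $\gamma n$ clusters.*

*In particular, SGOOD separates $G_n$ and $H_n$.*

*Proof.* The graph $T_b$ has $O(W)$ nodes, hence at most $\kappa N$ for a constant $\kappa$. Take the largest even $N\le n/\kappa$ and fix $r\in V$. Put $G_n=T_0$ and $H_n=T_{\mathbf 1_r}$, where $\mathbf 1_r$ is the indicator vector of $r$.

Lemmas 3.3 and 3.4 show that every run recovers the blueprint. Lemma 3.5 then gives $q+2$ clusters for $G_n$ and $q+2+N$ for $H_n$. Lemma 3.6 gives indistinguishability for $k\le\varepsilon N$. We may take $p=q+2$ and $\gamma=\varepsilon/(2\kappa)$. ∎

The order of the dimension is optimal, because $n$-WL identifies every graph with at most $n$ nodes. The degree is also optimal: unattributed graphs of maximum degree 2 are unions of paths and cycles, which 3-WL identifies.

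**Lemma 3.3.** *Every run on $T(\Gamma)$ reaches a partition with one cluster per frame node, consisting of its hexagon and some of the attached triangles. These clusters, called cells, have volumes between 18 and 66. Two cells are joined by one edge if their frame nodes are adjacent, and by none otherwise.*

*Proof.* All costs in this proof are at most $66^2<M$. The run has three stages.

*Triangles collapse.* An untouched triangle contains a pair of cost at most 6. Any adjacent pair that is not inside an untouched triangle costs at least 9. So while untouched triangles remain, a single merge takes place inside one. It creates exactly one multiple pair, whose merge completes the triangle. Thus all triangles become clusters before any corner is merged.

*Hexagons collapse.* Two adjacent corners cost 9, a corner and a two-corner arc cost 18, and any pair involving a triangle costs at least 21. The merges of cost 9 therefore come first. They leave each hexagon cut into arcs of sizes $(2,2,2)$ or $(2,1,2,1)$.

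Merges of cost 18 turn the latter pattern into $(3,2,1)$ and then $(3,3)$. This is a multiple pair, and it merges immediately. Once no single corners remain, pairs involving triangles cost at least 42. Each pattern $(2,2,2)$ then becomes $(4,2)$ at cost 36 and collapses immediately.

*Triangles join hexagons.* No multiple pairs occur in this stage, since the frame is simple. A triangle that is still a cluster is adjacent to a hexagon cluster of volume at most $18+5\cdot8=58$, at cost at most 464. Two hexagon clusters are adjacent only if one contains the triangle between them, and then they cost at least $26\cdot18=468$. Distinct triangles are not adjacent. Hence every triangle joins a neighbouring hexagon before any two hexagons merge. ∎

**Lemma 3.4.** *Every run on $T(\Gamma)$ reaches a partition $\{X_u\}$, indexed by the nodes of $\Gamma$, such that*
$$\lambda w(u)\le\operatorname{vol}(X_u)\le1.01\,\lambda w(u).\tag{2}$$
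*Moreover, $m(X_u,X_v)=1$ if $uv$ is an edge of $\Gamma$, and $m(X_u,X_v)=0$ otherwise.*

*Proof.* Start from Lemma 3.3 and identify cells with frame nodes.

*Volumes.* Let $d=\deg(u)$. The spine of $K_u$ has $2\ell-3$ edges, which leave $2\ell+6$ of its corners for other triangles. At most $2d$ of those triangles lead to forks. The spine hexagons with all their attached triangles therefore have volume at least
$$18\ell+8(2\ell-3)+7(2\ell+6)=\lambda w(u)+18,$$
and at most $2d$ more than this. The forks of $K_u$ and the inner nodes of its wires add at most $31d$ cells. Since $18+2d+66\cdot31d\le4800\,w(u)$, the bounds (2) hold for any set consisting of $K_u$ and some inner nodes of its wires. In particular,
$$M\ge\lambda W\ge10^5\lambda w(u).$$

*Blocks collapse.* Call a block *cold* if its cells lie in distinct clusters, and *finished* if they lie in one cluster. Call a partition *calm* if:

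- every block is cold or finished;
- every cluster that contains no finished block has volume at most 260;
- every cluster that meets a block contains at most 13 inner nodes of each wire.

The partition into cells is calm. Clusters are connected and wires have 30 inner nodes. Hence, in a calm partition, no cluster meets two blocks, and clusters meeting different blocks are not adjacent.

A cluster meeting no block is a subpath of a wire, which we call a *segment*. Its two outside neighbours lie in different clusters, since a connected cluster containing both would meet two blocks. Two clusters meeting the same cold block share at most one edge. So a calm partition has no multiple pair.

Suppose that a calm partition has a cold block. Its spine cells are clusters, so the next merge costs at most $66^2=18\cdot242$. Both parts have volume at least 18. Their union $X$ therefore has volume at most 260 and contains at most 14 cells. The new partition is calm unless $X$ contains an edge of some cold block $K_u$.

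In that case $X$ grows to contain all of $K_u$, as follows. Every edge of $K_u$ lies in a 3-cycle of the block. These 3-cycles cover the block and are connected to one another through shared edges. So, until $K_u\subseteq X$, some cell of $K_u\setminus X$ has two neighbours in $X$. Its cluster forms a multiple pair with $X$, of cost at most $260\cdot1.01\lambda w(u)<M$. By the preceding paragraphs, every multiple pair consists of $X$ and another cluster meeting $K_u$. The run thus adds such clusters to $X$ until the block is finished, and the partition is then calm again.

It follows that the run reaches a calm partition in which all blocks are finished.

*Wires are divided.* From now on there are no multiple pairs as long as no cluster meets two blocks. Suppose that some wire still has a segment, and let $u$ be an end of weight at most 20 of the corresponding edge of $\Gamma$. The segment nearest to $K_u$ and the cluster of $K_u$ have cost at most
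$$(30\cdot66)(1.01\cdot20\lambda)<40000\lambda<\min(\lambda^2,M).$$
Two block clusters cost at least $\lambda^2$. Every merge therefore involves a segment until none remains. At that point each wire is divided between the clusters at its ends and contributes exactly one edge between them. ∎

**Lemma 3.5.** *Every run on $T_b$ ends with $q+2$ clusters if $\sum_vb_v=0$, and with $q+2+N$ clusters if $\sum_vb_v=1$.*

*Proof.* Start from Lemma 3.4 and identify $X_u$ with $u$. By (2), a pair $C,D$ costs between $\lambda^2w(C)w(D)$ and $1.01^2\lambda^2w(C)w(D)$. Also $40\lambda^2\omega\le M\le41\lambda^2\omega$. Hence
$$\frac{w(C)w(D)}{41\omega}\le\frac{\operatorname{vol}(C)\operatorname{vol}(D)}{M}\le\frac{w(C)w(D)}{39\omega}.\tag{3}$$
Two clusters containing hubs have gain at most $\omega/50-\omega/41<0$, so they never merge. The cluster of $B$ consequently has weight at most $4.01\omega$, and every other hub cluster has weight at most $1.01\omega$. We call the remaining clusters light.

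*The order of merges.* Every light cluster that arises below is a single node, the pair $\{\tau,\tau'\}$, or a subpath of a choice path of weight at most 8. Two such clusters share at most one edge. Only flags have weight above 8, and flags have degree one. Since $8\cdot4.01<39$ and $15\cdot1.01^2<16$, the run obeys two rules.

- If a light cluster has at least two edges to a hub cluster, the next merge joins such a pair. We call this an *absorption*.
- Otherwise, if the least weight product of two adjacent light clusters is at most 15, the next merge joins two adjacent light clusters with that product.

*Choosing values.* The least product is initially 4. So each $c_e$ merges with one of its neighbours, say $y_e^{x_e}$. This defines a value $x_e$ for every chord. Write $a=x_e$ and $\bar a=a+1$. Next, each $y_e^{\bar a}$ merges with $z_e^{\bar a}$, at product 6. No absorption is possible during these merges. Each choice path now consists of the clusters
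$$\{e^a\},\quad\{z_e^a\},\quad\{y_e^a,c_e\},\quad\{y_e^{\bar a},z_e^{\bar a}\},\quad\{e^{\bar a}\},$$
with consecutive products $9,12,20,15$. The pair $\tau,\tau'$ has product 10. All other adjacent light pairs have product at least 18.

*Propagating values.* The run now performs merges of product 9 and absorptions until neither is available. Call this the *propagation phase*. Each new cluster $\{e^{x_e},z_e^{x_e}\}$ has two edges to $B$ and is absorbed. No hub other than $B$ can absorb anything in this phase.

Call a node *active* if it lies in the cluster of $B$. At the end of the phase, $e^{x_e}$ and $z_e^{x_e}$ are active for every chord. Indeed, either they merged and were absorbed, or one was absorbed first and gave the other a second edge to that cluster.

The following facts hold at the end of the phase. They also hold at any later time when no absorption is available, provided that no literal, equation node or node of a choice path has joined another hub.

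(a) *If two edges at $v$ have active literals with values $a_1,a_2$, then the third has an active literal with value $b_v+a_1+a_2$.* The corresponding equation node has two active neighbours, so it is active. Its third literal is adjacent to it and to $B$.

(b) *Every edge has an active literal.* This holds for chords. It follows for tree edges by applying (a) from the leaves upwards.

(c) *If some edge has two active literals, then all literals, equation nodes and choice paths are active.* By (a) and (b), having two active literals passes to adjacent edges, and hence to all edges. All equation nodes are then active. Each $z_e^0$ and $z_e^1$ is adjacent to $B$ and to an active literal, so its cluster is active. Finally, the cluster containing $c_e$ has two active neighbours.

We now distinguish the two parities.

*Case 1: $\sum_vb_v=1$.* If every edge had exactly one active literal, then by (a) these literals would solve (1), which is impossible. So (c) applies at the end of the propagation phase. Both literals of $e_*$ are active, hence so is $o_1$, and hence so are $o_2,\dots,o_N$.

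The only remaining adjacent light pair is $\tau,\tau'$. It merges. The union has two edges to $A$ and only one to the cluster of $B$, so $A$ absorbs it.

*Case 2: $\sum_vb_v=0$.* Extend the chord values to a solution $x$ of (1). Let $\Sigma$ consist of $B$, all literals $e^{x_e}$, the nodes $z_e^{x_e}$, and the equation nodes $(v,x|_{E(v)})$.

During propagation, every light cluster is contained in $\Sigma$ or disjoint from it. One that is disjoint from $\Sigma$ has at most one edge into it:

- any other equation node at $v$ agrees with $x$ in exactly one coordinate;
- a literal $e^{x_e+1}$ has only its edge to $B$;
- the two remaining inner clusters of each choice path, and each $o_i$, have one such edge;
- the other light nodes have none.

So only nodes of $\Sigma$ become active in this phase.

The next merge joins $\tau$ and $\tau'$, at product 10. The cluster of $A$ absorbs this pair and then $o_N,\dots,o_1$ in turn. No other absorption is possible meanwhile.

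The least product is now 15. For some chord $e$, the run forms $\{y_e^{\bar a},z_e^{\bar a},e^{\bar a}\}$, which has two edges to $B$ and is absorbed. The absorptions that follow all go to $B$, since no remaining light cluster has two edges to another hub cluster. Both literals of $e$ are active, so (c) applies when these absorptions end.

*The final merges.* In both cases, the only light clusters left are the flags and connectors, and they are pairwise non-adjacent. By (3), each connector has positive gain with its neighbouring hub clusters, so it joins one of them.

In Case 1, each flag is adjacent only to the cluster of $B$, with gain at most $1-80/41<0$. All $N$ flags survive. In Case 2, each flag is adjacent only to the cluster of $A$, with gain at least $1-20.2/39>0$. No flag survives. ∎

The last lemma adapts the twist-moving strategy of [3]. The point to check is that the reduction to degree 3 preserves the symmetries of the CFI graph.

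**Lemma 3.6.** *For $2\le k\le\varepsilon N$, Duplicator wins the bijective $k$-pebble game on $T_0$ and $T_{\mathbf 1_r}$.*

*Proof.* For $S\subseteq E$, let $\sigma$ be its indicator vector and put $(\partial S)_v=|S\cap E(v)|\bmod2$. Add $\sigma_e$ to the superscripts of $e^a,y_e^a,z_e^a$, send $(v,\alpha)$ to $(v,\alpha+\sigma|_{E(v)})$, and fix all other nodes. This is an isomorphism $\Gamma_0\to\Gamma_{\partial S}$. It preserves classes, and hence weights and the layout.

It therefore lifts to an isomorphism $\Phi_S:T_0\to T_{\partial S}$. The lift keeps all corner numbers, except at a fork whose two wires are mapped in the opposite order. There it uses the reflection that fixes corners 1 and 4, exchanges 2 with 6, and exchanges 3 with 5. Triangles follow their corners.

Divide $T_b$ into regions.

- For $v\in V$, the region $U_v$ contains the hexagons of the blocks of the equation nodes at $v$, of their wires, and of the forks at the other ends of those wires. It also contains all triangles attached to these hexagons.
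- For $e\in E$, the region $U_e$ is defined in the same way from the nodes $e^a$ and, for a chord, $y_e^a,z_e^a$. We omit everything already in some $U_v$.
- The rest is one further region, on which every $\Phi_S$ is the identity.

Give each node a *home* in $V$: this is $v$ for nodes of $U_v$, a fixed endpoint of $e$ for nodes of $U_e$, and $r$ for the rest. The construction has two properties.

(i) The map $\Phi_S$ preserves homes. Its restriction to the nodes with home $v$ depends only on $S\cap E(v)$.

(ii) If $b$ and $b'$ differ only at $\rho$, then $T_b-U_\rho$ and $T_{b'}-U_\rho$ are the same graph.

Let $P$ be the set of homes of the pebbled nodes. Duplicator maintains a vertex $\rho\in L(P)$ and a set $S$ with $\partial S=\mathbf 1_r+\mathbf 1_\rho$, such that every pebbled pair has the form $(x,\Phi_S(x))$. Since $\rho\notin P$, property (ii) makes these pairs a partial isomorphism from $T_0$ to $T_{\mathbf 1_r}$. Initially she takes $\rho=r$ and $S=\emptyset$. Lifting a pebble preserves the invariant and leaves $|P|\le k-1$.

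For each $v\in V$, she now chooses $\rho_v\in L(P\cup\{v\})\subseteq L(P)$ and a path from $\rho$ to $\rho_v$ within $L(P)$. Let $S_v$ be the symmetric difference of $S$ and the edge set of this path. Then $\partial S_v=\mathbf 1_r+\mathbf 1_{\rho_v}$.

She maps the nodes with home $v$ by $\Phi_{S_v}$. As $\rho_v\ne v$, properties (i) and (ii) show that this is a bijection onto the nodes of $T_{\mathbf 1_r}$ with home $v$. Together these maps form her bijection.

If Spoiler picks a node with home $v$, she replaces $(\rho,S)$ by $(\rho_v,S_v)$. The path has no edge incident with $P$, so by (i) the old pebbled pairs also agree with $\Phi_{S_v}$. The invariant is restored. ∎

## 4 Model Analysis

**Consequence for OOD Detection.** The separation in Theorem 3.2 needs neither injectivity nor growing depth or width. If one coordinate of every pooled feature equals 1, the sum readout of SGOOD counts the clusters. Take relabellings of $G_n$ as in-distribution graphs and relabellings of $H_n$ as OOD graphs. Used as a score, this coordinate has AUROC 1. Every score determined by $k$-WL with $k\le\gamma n$ has AUROC $1/2$.

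**Effect of Ties.** Theorem 3.2 does not depend on how ties are resolved. It does depend on their presence.

**Theorem 4.1.** *Suppose that a run on $G$ has at most $t$ tied steps, and that $(2t+2)$-WL does not distinguish $G$ and $H$. Then some run on $H$ gives the same SGOOD output, for every choice of network parameters.*

*Proof.* Give a distinct mark to each node of $G$ that is merged as a singleton in a tied step. There are at most $2t$ such nodes. Placing pebbles on them yields marked nodes of $H$ such that Duplicator wins the game on the marked graphs with the two remaining pebbles.

Colour refinement on the marked graphs therefore gives the same stable colours with the same class sizes. The number of neighbours of colour $j$ of a node of colour $i$ depends only on $i$ and $j$, and is the same in both graphs.

Call a subset of $V(G)$ *closed* if it is a union of colour classes. Its *twin* is the corresponding union in $H$. We show by induction along the run that all non-singleton clusters are closed, and that $H$ has a partial run whose non-singleton clusters are exactly their twins.

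Assume this at some step. Describe each non-singleton cluster by its set of colours, and each singleton by its colour. These descriptions determine the gain of an adjacent pair, and the same pairs of descriptions occur in both graphs. So the two graphs have the same positive gains. Consider the next merge in $G$.

- If the step is tied, or neither part is a singleton, then both parts are closed.
- If an untied step joins a non-singleton cluster and $\{u\}$, then $\{u\}$ is closed. Another node of the same colour would produce a tie.
- If an untied step joins $\{u\}$ and $\{v\}$, then $\{u,v\}$ is closed. Any further node of either colour would lie on another edge with the same end colours, producing a tie. The twin of $\{u,v\}$ consists of two adjacent singletons with the same degrees.

In each case the union is closed, and its twin is formed in $H$ by a merge of maximum gain. This proves the claim, and the two runs stop together.

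The gains of a singleton $\{v\}$ with all other clusters sum to $\deg(v)^2/M$. So the final singletons are isolated nodes, and they can be matched by colour. Twins have the same colour multisets and the same adjacencies. The colours refine the unmarked 1-WL colours, so the labelled super graphs are isomorphic. ∎

Let $k(t)$ be the least $k\ge2$ such that $k$-WL distinguishes every pair separated by SGOOD in which one graph has a run with at most $t$ tied steps.

**Corollary 4.2.** *For all large $t$, we have $\gamma t<k(t)\le2t+2$. If $G$ has a run without ties, then SGOOD separates $G$ from $H$ if and only if 1&2-WL distinguishes them.*

*Proof.* The upper bounds are Theorem 4.1. For the lower bound, apply Theorem 3.2 with $n=t$, noting that a run on $G_t$ has fewer than $t$ steps. Finally, SGOOD separates every pair that 1&2-WL distinguishes, as recalled in Section 2. ∎

**Comparison with 3-WL.** The containment of 1&2-WL in SGOOD cannot be extended to the next level.

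**Proposition 4.3.** *There are two graphs on 18 nodes that 3-WL distinguishes, but on which SGOOD has equal outputs for all runs and all parameters. Consequently, SGOOD is incomparable with $k$-WL for every $k\ge3$.*

*Proof.* Let $R_s$ consist of triangles $a_ib_ic_i$, for $i\in\mathbb Z_s$, together with the edges $b_ia_{i+1}$. Compare $R_6$ with two disjoint copies of $R_3$. Only the first graph is connected, which 3-WL detects.

In both graphs $M=48$. As in the first stage of Lemma 3.3, every run collapses the six triangles. It then stops, because adjacent triangles have gain $1-64/48<0$. The 1-WL colour of a node in either graph is determined by its degree. So the super graphs are $C_6$ and $2C_3$ with all labels equal, and these are 1-WL-equivalent. The other direction of incomparability is Theorem 3.2. ∎

**Two-Regular Graphs.** The strictness proof in [6] uses its Lemma 3.5, which states that SGOOD distinguishes all non-isomorphic 2-regular graphs of equal order. That statement does not hold under arbitrary tie-breaking.

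On both $C_{24}$ and $2C_{12}$, a run may form a perfect matching and then pair its edges into paths with four nodes. It then stops, with gain $1-64/48$ between adjacent paths. The super graphs are again $C_6$ and $2C_3$ with equal labels. Our proofs do not use that lemma, and Theorem 3.2 establishes strictness for every tie-breaking rule.

## 5 Related Work

**Expressivity of Pooling and Substructures.** Bianchi and Lachi [1] give conditions under which pooling preserves the power of 1-WL, and Lachi et al. [12] give conditions under which it adds power. Sbicego et al. [14] prove strict gains from processing the clusters as subgraphs. Hevapathige and Wang [11] bound networks built on invariant partitions in terms of 3-WL and the power of the partition.

The closest comparison with higher WL levels is that of Wollschläger et al. [16]. They show that fragmentation schemes exceeding $k$-WL exist for every $k$, and that schemes recovering 5-cycles separate a pair beyond 3-WL. Theorem 3.2 instead concerns one fixed, standard, polynomial-time detector, and it gives the optimal growth of the dimension with the number of nodes.

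Nerem et al. [13] prove that GNNs with random colours are incomparable with higher-order WL. Their separation holds with high probability and relies on random identifiers. Ours holds in every run and uses no added node features.

**Parity, Choice and Greedy Clustering.** The parity gadgets, the use of expanders and the strategy behind Lemma 3.6 are due to Cai, Fürer and Immerman [3]. The idea that arbitrary symmetric choices suffice to decide their parity problem goes back to Gire and Hoang [8]. Absorption along two edges is the two-neighbour rule of bootstrap percolation, a process originating in [4]. The dependence of merging on total graph size, which governs our flags, is the mechanism behind the resolution limit of modularity [7]. Shi et al. [15] simulate circuits by greedy clustering to prove P-completeness of Louvain for correlation clustering. Our simulation must in addition preserve the CFI symmetries, tolerate all ties, and have linear size in unweighted graphs of maximum degree 3.

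## 6 Conclusion

With its default detector, SGOOD separates graphs of maximum degree 3 that require WL dimension $\Theta(n)$, yet it does not subsume 3-WL. All of its power beyond 1&2-WL requires tied steps, and $t$ such steps are worth $\Theta(t)$ dimensions in the worst case, even when they are resolved adversarially. The constants in our construction are large, so the lower bound is asymptotic and makes no prediction at benchmark sizes. We have not determined whether it also holds for exact modularity maximization or for the other detectors tested in [6].
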